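# Two Channels Suffice: Identifiability of Underdetermined Simplex-Structured Post-Nonlinear Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In a simplex-structured post-nonlinear mixture, $K$ latent components from the probability simplex pass through an unknown $M\times K$ linear system and then through $M$ unknown invertible scalar distortions. Lyu and Fu proved that the distortions can be removed for generic systems with $3\le K\le M\le K(K-1)/2$. Their theorem and its extensions rely on linear redundancy among the channels, which disappears when $M<K$. We show that redundancy is unnecessary. First, for every $K\ge3$, three generic channels identify continuous distortions, and two identify continuously differentiable distortions with nonvanishing derivative. Both thresholds are exact. Second, we give a necessary and sufficient condition for identifiability in the differentiable class, valid for every mixing matrix without repeated entries in a row. Third, for $3\le M<K$ and distortions of smoothness $\beta$, a minimum-volume estimator attains the minimax rate $N^{-\beta/(1+\beta(K-M))}$ from $N$ samples.

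## 1 Introduction

Unsupervised mixture learning seeks latent components from observations of their mixtures. In hyperspectral unmixing, topic modeling and soft clustering, the components are proportions and so lie in the probability simplex. If each sensor also applies an unknown distortion, the result is a post-nonlinear mixture [4]. The basic question is identifiability: do the data determine the distortions up to affine maps? If they do, the problem reduces to a linear one.

Yang et al. [1] gave the first positive answer for simplex-structured components. Lyu and Fu [2] removed its nonnegativity and convexity assumptions, and later treated more general latent domains [3]. All three results need at least as many channels as components. They say nothing about a three-band camera that observes five materials.

This paper determines all pairs $(M,K)$ for which the model is generically identifiable. When $M<K$, the required information is carried by the boundary of the data domain.

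**Contributions.**

- **Exact Channel Thresholds.** For every $K\ge3$, we replace the condition $K\le M\le K(K-1)/2$ of [2] by $M\ge3$ for continuous distortions, and by $M\ge2$ for $C^1$ distortions with nonvanishing derivative (Theorem 2). Identifiability fails in every remaining case (Theorem 4).
- **A Condition Beyond Generic Systems.** For mixing matrices without ties in a row, we characterize identifiability in the $C^1$ class through the edges of the mixing polytope (Theorem 3).
- **Optimal Sample Complexity.** For $3\le M<K$, we prove matching upper and lower bounds on the residual nonlinearity (Theorems 5 and 6).

**Notation.** We write $[M]=\{1,\dots,M\}$ and $\Delta_K=\{s\in\mathbb R^K:s\ge0,\ \mathbf 1^\top s=1\}$. The maps $\pi_m$ and $\pi_S$ are coordinate projections. The symbols $\operatorname{ri}$, $\operatorname{vol}$ and $\triangle$ denote relative interior, volume and symmetric difference. Polytopes are convex, and a polytope counts as one of its own faces. Its $j$-skeleton is the union of its faces of dimension at most $j$. We use basic facts about polytopes from [15].

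## 2 Background

### 2.1 Simplex-Constrained Post-Nonlinear Mixture Model

The simplex-constrained post-nonlinear mixture (SC-PNM) model is
$$x=g(As),\qquad s\in\Delta_K, \tag{1}$$
where $A=[a_1,\dots,a_K]\in\mathbb R^{M\times K}$, $K\ge2$, and $g(y)=(g_1(y_1),\dots,g_M(y_M))$. Put
$$P=A\Delta_K,\qquad I_m=\pi_m(P),\qquad \mathcal X=g(P),$$
and let $V\le K$ be the number of vertices of $P$. Each $g_m$ is continuous and injective on $I_m$. As in [2], the population case means that the whole domain $\mathcal X$ is available.

A learner chooses a componentwise map $f$, and we write $h=f\circ g$. The nonlinearity is *removed* if $h$ is affine, that is, $h_m(t)=c_mt+d_m$ on $I_m$ with $c_m\ne0$ for every $m$.

### 2.2 Prior Work

**Theorem 1** ([2, Theorem 2]). *Let $A$ have an absolutely continuous distribution, and let $3\le K\le M\le K(K-1)/2$. Almost surely the following holds. If the $f_m$ are invertible, $\mathbf 1^\top f(x)=1$ on $\mathcal X$, and the $h_m$ are twice differentiable, then $h$ is affine.*

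Lyu and Fu also observe that the upper bound on $M$ can be avoided by imposing their constraint on groups of $K$ channels. Their later criterion [3] learns a null space of $A^\top$ and requires $M>K$.

The idea of reading distortions from the boundary of the data is due to Babaie-Zadeh, Jutten and Nayebi [5], who treat two bounded independent sources and two sensors. Theis and Gruber [6] developed it for square systems with analytic distortions. In both works the undistorted domain is a parallelepiped. Theis and Amari [7] allow $M<K$, but require every sample to have at most $M-1$ active sources, so their data lie on sets of lower dimension.

Our two-channel analysis uses a boundary map studied by John [8] and now called the chess billiard. Nogueira and Troubetzkoy [9, Proposition 17] show that, for the square, intervals of periodic points of this map occur only in exceptional directions.

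### 2.3 Remaining Challenges

**Lack of redundancy.** For generic $A$ with $M<K$, the polytope $P$ contains an open box. An identity $\sum_m q_mh_m(y_m)=\text{const}$ with injective $h_m$ then forces $q=0$. The criteria of [1–3] are therefore infeasible.

**Unknown limits of the model.** The negative result in [2, Theorem 3] concerns one criterion. It does not say when the model itself is unidentifiable.

**Finite samples.** The sample complexity bounds in [2, 3] also need redundancy, and they come without lower bounds.

## 3 Nonlinearity Removal: Using the Boundary

### 3.1 Learning Criterion

We ask for the smallest simplex model that reproduces the data domain:
$$(\mathsf P)\qquad
\begin{aligned}
\underset{L,\ B\in\mathbb R^{M\times L},\ f}{\text{minimize}}\quad &L\\
\text{subject to}\quad &f(\mathcal X)=B\Delta_L,\\
&f_m\text{ continuous and injective on }g_m(I_m).
\end{aligned}$$
The criterion does not use $K$. The choice $f=g^{-1}$ is feasible with $L=V$, so an optimum exists. For a feasible solution we write $Q=B\Delta_L=h(P)$.

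Call a feasible solution *regular* if each $h_m$ is $C^1$ with nowhere vanishing derivative on the closed interval $I_m$. This holds whenever $f_m$ and $g_m$ both have that property.

The feasible solutions are precisely the competing explanations of the data. Any other SC-PNM model with domain $\mathcal X$ gives a feasible solution. Conversely, given a feasible solution, draw $s'$ uniformly from $\{s'\in\Delta_L:Bs'=f(x)\}$. Then $x=f^{-1}(Bs')$ is an SC-PNM model with the same data distribution. Our negative results therefore apply to every learner that does not know the latent distribution.

**Definition 1.** A *circuit* of a set $X\subseteq\mathbb R^M$ is a minimal set $S\subseteq[M]$ such that some nonzero linear form $\sum_{m\in S}c_my_m$ is constant on $X$. By minimality, all these $c_m$ are nonzero.

**Definition 2.** The matrix $A$ is in *general position* if, for $1\le r\le\min\{M,K-1\}$, any $r+1$ columns restricted to any $r$ rows are affinely independent.

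General position excludes the zeros of finitely many nonzero polynomials, so it holds almost surely. It has the following consequences.

- **(G1)** No coordinate is constant on a face of $P$ of positive dimension (take $r=1$).
- **(G2)** If $M\ge K$, every set of $K$ channels is a circuit of $P$ (take $r=K-1$).
- **(G3)** If $2\le M<K$, then $\dim P=M$. Each facet hyperplane contains exactly $M$ columns (take $r=M$), and its normal has no zero entry (take $r=M-1$). Thus each facet is a simplex with circuit $[M]$.
- **(G4)** If $3\le M<K$, each $t\in\operatorname{int}I_m$ lies in the open interval $\pi_m(\operatorname{ri}F)$ for some facet $F$.

To see (G4), note that $\partial P\cap\{y_m=t\}$ is infinite. It therefore meets the relative interior of a proper face of positive dimension. By (G1), any facet containing that face will do.

### 3.2 Useful Lemmas

The first lemma is a local $L^1$ form of the classical stability of the Cauchy–Pexider equation [10, 11]. It serves both the population and the finite sample analysis.

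**Lemma 1.** *Let $n\ge2$, let $U\subset\mathbb R^n$ be an open box containing $z^0$, and let $\alpha\in\mathbb R^n$ satisfy $\alpha_1\alpha_2\ne0$. There are an open interval $J\ni z_1^0$ and a constant $C$ such that, for all continuous $u_0,\dots,u_n$, the function*
$$e(z)=\sum_{i=1}^nu_i(z_i)+u_0(\alpha^\top z)$$
*satisfies $\min_{\ell\text{ affine}}\int_J|u_1-\ell|\le C\int_U|e|$.*

**Proof:** Fix $z_3,\dots,z_n$ so that the integral of $|e|$ over $(z_1,z_2)$ is at most its average. After translating and rescaling $z_1,z_2$, we have $e(a,b)=u(a)+v(b)+w(a+b)$, where $u$ is $u_1$ in the new variable. For a fixed $r>0$,
$$\eta:=\iint_{[-2r,2r]^2}|e|\le C\int_U|e|.$$
Let $\chi$ be a smooth probability density supported in $(-r,r)$, and let $\rho=\chi*\chi$. For $|a|\le r$, put $\bar w(a)=\int w(a+b)\rho(b)\,db$. Then
$$u(a)+\int v\rho+\bar w(a)=\int e(a,b)\rho(b)\,db,$$
and the right side has $L^1[-r,r]$ norm at most $\|\rho\|_\infty\eta$. Since $\rho''=\chi'*\chi'$ and $\int\chi'=0$,
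$$\bar w''(a)=\iint w(a+b+b')\chi'(b)\chi'(b')\,db\,db'=\iint e(a+b',b)\chi'(b)\chi'(b')\,db\,db'.$$
Hence $|\bar w''|\le\|\chi'\|_\infty^2\eta$, and $\bar w$ is uniformly within $C\eta$ of an affine function. $\square$

**Lemma 2.** *Let $h$ be componentwise, continuous and injective on a box containing a nonempty convex set $U$. Suppose that $U$ and $h(U)$ are open in their respective affine hulls. Then they have the same circuits. If $m$ belongs to a circuit of size at least three, then $h_m$ is affine on $\pi_m(U)$.*

**Proof:** A set $S$ contains no circuit of $U$ exactly when $\pi_S(U)$ contains an open box, and likewise for $h(U)$. Both $h$ and $h^{-1}$ preserve this property, so the circuits agree.

Label a circuit of size at least three as $\{0,1,\dots,n\}$, with $m$ labeled $1$. On $U$, the vector $(y_1,\dots,y_n)$ ranges over an open set, and $y_0$ is an affine function of it with all linear coefficients nonzero. Because the same set is a circuit of $h(U)$, some sum $\sum_{i=0}^nc_ih_i(y_i)$ with all $c_i\ne0$ is constant. Lemma 1 with $e=0$ shows that $h_m$ is affine near every point of the interval $\pi_m(U)$. $\square$

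Next we describe the obstruction to identifiability. Let $\mathcal E$ be the union of the edges of $P$. The edge graph of each face is connected, so $\pi_m(F\cap\mathcal E)=\pi_m(F)$ for every face $F$.

**Definition 3.** A *band* is a nonempty finite union $W\subset\mathcal E$ of closed nondegenerate segments that contains no vertex and satisfies
$$y\in W,\quad y'\in\mathcal E,\quad y'_m=y_m\text{ for some }m\quad\Longrightarrow\quad y'\in W. \tag{2}$$
A band is *free* if it meets no face that has a circuit of size at least three.

By (2), $W=\mathcal E\cap\pi_m^{-1}(\pi_mW)$, and $\pi_mW$ contains the $m$th coordinate of no vertex. A component of $\pi_mW$ is thus either contained in the projection of a given edge or disjoint from it. Under (G1) it follows that
$$\pi_m\text{ maps each component of }W\text{ bijectively onto a component of }\pi_mW. \tag{3}$$

**Lemma 3.** *Assume (G1). If some regular feasible solution has non-affine $h$, then $P$ has a free band.*

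**Proof:** Extend $h$ to a componentwise $C^1$ diffeomorphism of $\mathbb R^M$. Its differential carries the tangent cone of $P$ at $y$ onto that of $Q$ at $h(y)$. If $y\in\operatorname{ri}F$, the largest subspace in this cone has dimension $\dim F$. The relative interiors of the $j$-faces are the components of the set where that dimension is $j$. Hence $h$ maps the relative interior of each face onto the relative interior of a face of the same dimension.

Put $\phi_m=\log|h_m'|$. An edge direction $v$ has no zero entry, and the vector $(h_m'(y_m)v_m)_m$ has a fixed direction along the edge. So $\phi_i(y_i)-\phi_j(y_j)$ is constant on each edge, and therefore on the connected set $\mathcal E$. After subtracting constants from the $\phi_m$, we obtain a continuous function $\Phi$ with
$$\Phi(y)=\phi_m(y_m)\qquad(y\in\mathcal E,\ m\in[M]). \tag{4}$$
It is nonconstant because $h$ is not affine. Choose a nondegenerate interval $[\lambda_0,\lambda_1]\subset\Phi(\mathcal E)$ containing no value taken by $\Phi$ at a vertex.

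Call a closed segment in an edge a *crossing* if $\Phi$ equals $\lambda_0$ at one end, equals $\lambda_1$ at the other, and lies strictly between these values inside. A simple path in $\mathcal E$ from level $\lambda_0$ to level $\lambda_1$ contains a crossing. Distinct crossings have disjoint relative interiors, and their lengths are bounded below by uniform continuity. So there are finitely many. Let $W$ be their union.

Let $J$ be a crossing, and let $y'\in\mathcal E$ have $y'_m\in\pi_mJ$. By (4), $\pi_mJ$ contains the $m$th coordinate of no vertex. The projection of the edge through $y'$ therefore contains all of $\pi_mJ$. By (4) again, the part of that edge over $\pi_mJ$ is a crossing. This proves (2).

Finally, suppose a face $F$ has a circuit of size at least three. By Lemma 2, some $\phi_m$ is constant on $\pi_m(F)$. Then $\Phi$ equals a vertex value throughout $F\cap\mathcal E$, so $W$ misses $F$. $\square$

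For a polygon satisfying (G1), let $\mu_1,\dots,\mu_V$ be the absolute slopes of its edges. Consider the condition
$$\prod_{e=1}^V\mu_e^{\epsilon_e}\ne1\qquad\text{for all }\epsilon\in\{-1,0,1\}^V\setminus\{0\}. \tag{5}$$

**Lemma 4.** *Let $M=2$ and $K\ge3$. Condition (5) holds for almost every $A$. A polygon satisfying (G1) and (5) has no band.*

**Proof:** Fix a cyclic list of at least three distinct columns and a nonzero $\epsilon$. The square of the product in (5) is a rational function of $A$. It is nonconstant, because slightly rotating the line of one edge of a convex polygon changes only that edge's slope. There are finitely many lists and choices of $\epsilon$, which proves the first claim.

Let $\sigma_m$ be the involution of $\partial P$ that exchanges points with equal $m$th coordinate. It reverses orientation and fixes exactly the two vertices where $y_m$ is extreme. Suppose that $W$ is a band. By (2), $\sigma_m$ permutes the components of $W$. It maps none to itself, since $\pi_m$ is injective on each edge.

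Take one orbit of components under the group generated by $\sigma_1,\sigma_2$. List it in cyclic order as $J_0,\dots,J_{n-1}$, starting from a vertex. Then $\sigma_mJ_j=J_{c_m-j}$ for some $c_m$, with indices modulo $n$. As no index is fixed, $n$ is even and $c_m$ is odd. So $\sigma_m$ pairs even indices with odd ones while preserving the length $|\pi_mJ_j|$. This gives
$$\prod_{j=0}^{n-1}\left(\frac{|\pi_2J_j|}{|\pi_1J_j|}\right)^{(-1)^j}=1.$$
The left side is the product in (5) with $\epsilon_e=\sum_{J_j\subset e}(-1)^j\in\{-1,0,1\}$. Hence $\epsilon=0$, and every edge contains an even number of the $J_j$. In particular, every vertex lies between $J_{2r-1}$ and $J_{2r}$ for some $r$.

The two boundary arcs between the fixed vertices of $\sigma_1$ are exchanged by $\sigma_1$. Each is a union of edges containing $n/2$ of the segments, so $4\mid n$. The segments $J_{2r-1},J_{2r}$ on either side of a fixed vertex of $\sigma_m$ are exchanged, so $c_m\equiv3\pmod4$. Both involutions therefore preserve the proper subset $\{j:j\equiv0\text{ or }3\pmod4\}$. This contradicts the choice of a single orbit. $\square$

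### 3.3 Main Result

**Theorem 2 (Nonlinearity Removal).** *Let $K\ge3$ and $M\ge2$, and let $A$ have an absolutely continuous distribution. Almost surely, the following hold for all $g$ in (1).*

1. *If $M\ge3$, the optimal value of $(\mathsf P)$ is $V$, and every optimal solution has affine $h$. So does every feasible solution with differentiable $h$.*
2. *If $M=2$, every regular feasible solution has affine $h$.*

*Part 1 holds for every $A$ in general position. Part 2 holds if, in addition, (5) is satisfied.*

**Proof:** Part 2 follows from Lemmas 3 and 4.

For part 1, take any feasible solution. By invariance of domain, $\dim Q=\dim P$ and $h(\operatorname{ri}P)=\operatorname{ri}Q$. If $M\ge K$, then (G2) and Lemma 2 show that $h$ is affine. Assume from now on that $3\le M<K$.

*Step 1: each $h_m$ is locally affine on a dense set.* The relative interiors of the facets form an open dense subset of $\partial P$, and likewise for $\partial Q$. Since $h:\partial P\to\partial Q$ is a homeomorphism, the points $y$ for which both $y$ and $h(y)$ lie in the relative interior of a facet are open and dense in $\partial P$. At such a point, (G3) and Lemma 2 show that every $h_m$ is affine near $y_m$. Thus the open set $O_m\subset\operatorname{int}I_m$ on which $h_m$ is locally affine is dense in $I_m$.

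*Step 2: $h$ respects skeletons.* Let $F$ be a face of dimension $j\ge1$. By (G1), the points $y\in\operatorname{ri}F$ with $y_m\in O_m$ for all $m$ are dense in $F$. On an open box around such a point, $h$ is an invertible affine map. Hence $h(y)$ lies in a $j$-face of $Q$. By continuity, $h$ maps the $j$-skeleton of $P$ into that of $Q$ for every $j\ge1$.

At least $M\ge3$ edges meet at each vertex of $P$, and three such edges cannot be embedded locally in a segment. So $h$ also maps vertices to vertices. In particular $L\ge V$, which gives the optimal value.

*Step 3: there are finitely many affine pieces.* Let $G$ be a facet of $Q$. By Step 2 with $j=M-2\ge1$, the connected set $h^{-1}(\operatorname{ri}G)$ misses the $(M-2)$-skeleton of $P$. It is therefore an open subset of the relative interior of one facet $F$. Apply Lemma 2 to $h^{-1}$ and $\operatorname{ri}G$. By (G3), each $h_m^{-1}$ is affine on $\pi_m(G)$.

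These finitely many intervals cover $h_m(I_m)$. Thus $h_m$ is piecewise affine with finitely many pieces. If it is differentiable, it is affine.

*Step 4: optimality rules out breakpoints.* Suppose $L=V$. Then $h$ is a bijection between the two vertex sets. In Step 3, the facet $G$ has at least $M$ vertices, and their preimages are vertices of the simplex $F$. They must be all $M$ of its vertices. Since $h^{-1}$ is affine on $G$, we get $h^{-1}(G)=F$.

The sets $h^{-1}(G)$ cover $\partial P$, so every facet of $P$ arises in this way. Hence $h_m$ is affine on $\pi_m(F)$ for every facet $F$. By (G4), it is affine near every interior point of $I_m$, and thus on $I_m$. $\square$

Theorem 2 removes every relation between $M$ and $K$ from Theorem 1, and it needs no derivatives when $M\ge3$. The case $M\ge K$ is close to the grouping remark in [2]. The substantive gain is the entire range $2\le M<K$.

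Once $h$ is affine, the vertices of $Q$ give the extreme columns of $A$, up to their order and a scale and shift of each row. If $M\ge K-1$, then $Q$ is a simplex, and the barycentric coordinates of $f(x)$ recover $s$ up to a permutation. If $M<K-1$, even a known linear model does not determine $s$.

### 3.4 Sharpness

Genericity cannot simply be dropped. For $M\ge3$, the maps $h_m(t)=t+\frac14\cos\pi t$ preserve the polytope $\{y:|y_i+y_j|\le1\text{ for }i\ne j\}$, because they are increasing and $h_m(t)+h_m(\pm1-t)=\pm1$. Free bands account for all such ambiguities under (G1).

**Theorem 3 (Exact Condition).** *Let $M\ge1$ and $\dim P\ge1$. Assume (G1), which holds if each row of $A$ has distinct entries. Every regular feasible solution has affine $h$ if and only if $P$ has no free band. If a free band exists, some non-affine componentwise $C^\infty$ diffeomorphism maps $P$ onto itself.*

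The next theorem shows that both thresholds in Theorem 2 are exact.

**Theorem 4 (Necessity).** *For almost every $A$ and every $g$ in (1), the following hold.*

1. *If $M=1$ or $K=2$, then $(\mathsf P)$ has a regular optimal solution with non-affine $h$.*
2. *If $M=2$ and $K\ge3$, then $(\mathsf P)$ has an optimal solution with non-affine $h$.*

The proofs are in Appendices A and B. For generic $A$, the outcome is as follows.

| Setting | Continuous distortions | $C^1$ distortions with nonvanishing derivative |
|---|---|---|
| $M=1$ or $K=2$ | not identifiable | not identifiable |
| $M=2$, $K\ge3$ | not identifiable | identifiable |
| $M\ge3$, $K\ge3$ | identifiable | identifiable |

## 4 Sample Complexity Analysis

Fix $A$ in general position with $3\le M<K$, and put $\kappa=K-M$. Absorbing affine maps into $g$, we take every $I_m$ to be $[0,1]$ and every $g_m$ to be increasing. In this section $V$ is known. It equals $K$ when all columns of $A$ are extreme.

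Fix an integer $\beta\ge1$ and a number $\Lambda>1$. Let $\mathcal F$ consist of the increasing bijections $f:\mathbb R\to\mathbb R$ such that $|f(0)|\le\Lambda$ and the functions $f^{-1},f,f',\dots,f^{(\beta-1)}$ are $\Lambda$-Lipschitz.

**Assumption 1 (Realizability).** Each $g_m$ is the inverse of a member of $\mathcal F$.

**Assumption 2 (Coverage).** The latent vectors $s_1,\dots,s_N$ are i.i.d. Their density with respect to the uniform law $\mathsf U$ on $\Delta_K$ is at least a fixed $p_0\in(0,1)$.

### 4.1 Minimum-Volume Estimation

We use a nonlinear version of Craig's minimum-volume principle [13]:
$$(\widehat{\mathsf P})\qquad
\begin{aligned}
\underset{f\in\mathcal F^M,\ B\in\mathbb R^{M\times V}}{\text{minimize}}\quad&\operatorname{vol}\big(f^{-1}(B\Delta_V)\big)\\
\text{subject to}\quad&f(x_\ell)\in B\Delta_V\quad(\ell\in[N]),\\
&\text{each row of }B\text{ has minimum }0\text{ and maximum }1.
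\end{aligned}$$
The true model is feasible, and a minimizer exists by compactness. For fixed $\gamma\in(0,1/2)$, we measure the residual nonlinearity by
$$\operatorname{err}_\gamma(\widehat f)=\sum_{m=1}^M\ \min_{c,d}\int_\gamma^{1-\gamma}\big|c\,\widehat f_m(g_m(t))+d-t\big|\,dt.$$
As in [2], $\gamma$ restricts attention to the interior. If all entries of $s$ are at least $\gamma$, then all entries of $As$ lie in $[\gamma,1-\gamma]$. In the bounds below, $C$ and $c$ denote positive constants depending only on $A,\gamma,\beta,\Lambda,p_0$.

**Theorem 5 (Sample Complexity).** *Let $\delta\in(0,1)$. Under Assumptions 1 and 2, with probability at least $1-\delta$, every solution of $(\widehat{\mathsf P})$ satisfies*
$$\operatorname{err}_\gamma(\widehat f)\le C\left[N^{-\frac{\beta}{1+\beta\kappa}}+\left(\frac{\log(1/\delta)}N\right)^{1/\kappa}\right].$$

### 4.2 Optimality

**Theorem 6 (Lower Bound).** *Every estimator $\widehat f$ with continuous components, even one that knows $A$, satisfies*
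$$\sup\ \mathbb E\big[\operatorname{err}_\gamma(\widehat f)\big]\ge c\,N^{-\frac{\beta}{1+\beta\kappa}},$$
*where the supremum is over the models obeying Assumptions 1 and 2.*

The proofs are in Appendices C and D. Integrating the tail bound in Theorem 5 shows that the two rates match in expectation. The exponent is the one familiar from estimating a planar support boundary near which the density decays [14]. It depends on $M$ and $K$ only through $K-M$. For example, with $M=K-1$ and four bounded derivatives, the rate is $N^{-4/5}$ for every $K\ge4$.

## 5 Conclusions

Identifying the distortions in an SC-PNM model does not require as many channels as components. For every $K\ge3$, the exact generic requirement is two channels in the regular class and three in the continuous class. We also characterized the exceptional systems without ties and found the optimal sample complexity for $3\le M<K$.

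The results have limitations. They concern noiseless data whose latent distribution is supported on the whole simplex. We make no claim that $(\widehat{\mathsf P})$ can be solved efficiently. The sample complexity for $M=2$ remains open.

## Appendix A: Proof of Theorem 3

Lemma 3 gives one direction. For the other, let $W$ be a free band. Fix a nonzero smooth odd function $\psi$ supported in $(-1,1)$. On each component $[c-r,c+r]$ of $\pi_mW$, set $v_m(t)=r\psi((t-c)/r)$, and set $v_m=0$ elsewhere. We claim that the smooth field $v(y)=(v_m(y_m))_m$ is tangent to every face of $P$.

Write a component of $W$ as $\{p+\tau q:|\tau|\le1\}$. By (3) and the oddness of $\psi$, we have $v(p+\tau q)=\psi(\tau)q$. By (2), $v=0$ on $\mathcal E\setminus W$. So $v$ is tangent to the edges and vanishes at the vertices.

Now let $F$ be any face of positive dimension. If it has a circuit of size at least three, it misses $W$. Then (2) and $\pi_m(F)=\pi_m(F\cap\mathcal E)$ give $v=0$ on $F$.

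Otherwise, by (G1), all circuits of $F$ have size two. Every subspace is spanned by its vectors of minimal support, so it suffices to consider a form $c_iy_i+c_jy_j$ that is constant on $F$, with $c_ic_j\ne0$. Given $y\in F$, choose $y'$ on an edge of $F$ with $y'_i=y_i$. Then $y'_j=y_j$, and tangency to that edge gives $c_iv_i(y_i)+c_jv_j(y_j)=0$. This proves the claim.

By induction on dimension, the flow of $v$ preserves the relative interior of each face. Indeed, tangency keeps a trajectory in the face until it meets the relative boundary, and uniqueness prevents it from meeting that invariant set. The time-one map $h$ is thus a componentwise smooth diffeomorphism with $h(P)=P$. Each $h_m$ is the identity near the ends of $I_m$ and moves the points where $v_m\ne0$, so it is not affine. The required feasible solution is $f=h\circ g^{-1}$. $\square$

## Appendix B: Proof of Theorem 4

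In part 1, $P$ is a segment satisfying (G1), and all its circuits have size two. Any closed nondegenerate subsegment of $\operatorname{ri}P$ is a free band. Theorem 3 gives a non-affine regular solution with $L=2$, which is optimal.

For part 2, assume general position and (5). It suffices to find a non-affine $h$ such that $h(P)$ is a polygon with at most $V$ vertices. Either this solution is optimal, or the optimal value is below $V$ and no optimal solution is affine.

We only need to control boundaries. If a componentwise homeomorphism maps $\partial P$ onto the boundary of a convex polygon $Q$, it maps vertical chords onto vertical chords, and so maps $P$ onto $Q$. Let $T=\sigma_1\sigma_2$, with $\sigma_m$ as in Lemma 4. This circle homeomorphism preserves orientation and is piecewise affine in arc length.

*Case 1: $T^q$ has a fixed point for some $q\ge1$.* Let $\Gamma$ be the group generated by $\sigma_1,\sigma_2$. Its elements are the maps $T^k$ and $T^k\sigma_2$. Put $\Omega=\partial P$ if $T^q$ is the identity, and otherwise let $\Omega$ be the set of points moved by $T^q$. This set is nonempty, open and $\Gamma$-invariant.

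Each compact subset of $\Omega$ meets its image under only finitely many elements of $\Gamma$. In the first situation, $\Gamma$ is finite. In the second, $T^q$ moves the points of each component arc of $\Omega$ monotonically toward an endpoint, and $\langle T^q\rangle$ has finite index.

Moreover, a nonidentity element has at most two fixed points in $\Omega$: an orientation-reversing element has two on the circle, and a nonidentity power of $T$ has none in $\Omega$. So some point of $\Omega$ has trivial stabilizer. A small closed arc $J$ around it has pairwise disjoint images $\xi J$, $\xi\in\Gamma$.

Choose a nonidentity homeomorphism $H_0$ of $J$ that is the identity near its ends. Define $H=\xi H_0\xi^{-1}$ on each $\xi J$, and let $H$ be the identity elsewhere. This bijection preserves cyclic order, so it is a homeomorphism. It commutes with $\sigma_1$ and $\sigma_2$. Hence $H(y)=(h_1(y_1),h_2(y_2))$ for homeomorphisms $h_m$ of $I_m$, and $h(P)=P$. Each $h_m$ is the identity on an interval, but $h$ is not the identity. Thus $h$ is not affine.

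*Case 2: $T$ has no periodic point.* We follow John's reduction to a rectangle [8]. We use Denjoy's theorem in the following form [12, Chapter VI]: an orientation-preserving circle homeomorphism with finitely many affine pieces and no periodic point is topologically conjugate to an irrational rotation.

Let $\theta:\partial P\to\mathbb R/\mathbb Z$ conjugate $T$ to $t\mapsto t+\alpha$, with $0<\alpha<1$. Since $\sigma_2T=T^{-1}\sigma_2$, the map $\tau=\theta\sigma_2\theta^{-1}$ satisfies $\tau(t+\alpha)=\tau(t)-\alpha$. The continuous function $\tau(t)+t$ is invariant under an irrational rotation, so it is constant. After shifting $\theta$, the maps $\sigma_2$ and $\sigma_1$ become $t\mapsto-t$ and $t\mapsto\alpha-t$.

Let $\|t\|$ be the distance from $t$ to $\mathbb Z$. The formulas
$$h_1(y_1)=\|\theta(y)-\alpha/2\|,\qquad h_2(y_2)=\|\theta(y)\|\qquad(y\in\partial P)$$
define continuous injective functions on $I_1$ and $I_2$. The image $h(\partial P)$ is the boundary of a rectangle whose sides have slopes $\pm1$.

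The involutions have no common fixed vertex, since such a vertex would be fixed by $T$. Hence $V\ge4$. If $h$ were affine, all $\mu_e$ would be equal, contrary to (5). $\square$

## Appendix C: Proof of Theorem 5

### C.1 A Stability Lemma

**Lemma 5.** *Let each $h_m$ be an increasing bijection of $\mathbb R$, with $h_m$ and $h_m^{-1}$ both $\Lambda^2$-Lipschitz. Let $Q=B\Delta_V$, with $B$ normalized as in $(\widehat{\mathsf P})$, and put $\eta=\operatorname{vol}(P\triangle h^{-1}(Q))$. Then, for every $m$,*
$$\min_{c,d}\int_\gamma^{1-\gamma}|c\,h_m(t)+d-t|\,dt\le C\eta.$$

**Proof:** The left side is at most one, so we may assume that $\eta$ is small.

We first show that, as $\eta\to0$, the map $h$ tends uniformly to the identity on $[0,1]^M$, and the columns of $B$ tend to the vertices of $P$ up to order. Take a sequence with $\eta\to0$. The values $h(0)$ are eventually bounded, because $h(P)$ meets $[0,1]^M$. By Arzelà–Ascoli, a subsequence converges locally uniformly to some $(h^*,B^*)$. Put $Q^*=B^*\Delta_V$.

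The indicators of $h^{-1}(Q)$ converge off the null set $(h^*)^{-1}(\partial Q^*)$. So $P$ and $(h^*)^{-1}(Q^*)$ differ by a null set. In particular, $Q^*$ has positive volume. Both sets are then closures of their interiors, and hence they are equal. By Theorem 2, $h^*$ is affine on $[0,1]^M$. The normalization makes it the identity there, so $Q^*=P$. This proves the convergence.

Since $P$ is simplicial, a small perturbation of its vertices preserves its facet structure. For small $\eta$, the facet inequalities $n^\top y\le b$ of $P$ thus correspond bijectively to the facet inequalities $\tilde n^\top y\le\tilde b$ of $Q$. With unit normals, $(\tilde n,\tilde b)\to(n,b)$.

Take $m=1$ without loss of generality, and fix $t\in(0,1)$. By (G4), some point $y^0$ in the relative interior of a facet has $y^0_1=t$. Write the hyperplane of this facet as $y_M=\lambda(z)$, where $z=(y_1,\dots,y_{M-1})$. By (G3), all linear coefficients of $\lambda$ are nonzero. Choose an open box $U\times D\subset(0,1)^M$ around $y^0$ with $\lambda(\overline U)\subset D$, on whose closure the other facet inequalities of $P$ are strict.

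For small $\eta$, the other inequalities of $Q$ hold at $h(y)$ throughout this box. By uniform convergence and monotonicity, the equation $\tilde n^\top h(z,\tilde\lambda(z))=\tilde b$ defines a function $\tilde\lambda:U\to D$. The region between the graphs of $\lambda$ and $\tilde\lambda$ lies in $P\triangle h^{-1}(Q)$. Therefore
$$\int_U\big|\tilde n^\top h(z,\lambda(z))-\tilde b\big|\,dz\le\Lambda^2\int_U|\lambda-\tilde\lambda|\le\Lambda^2\eta.$$
Since $|\tilde n_1|\ge|n_1|/2>0$, Lemma 1 shows that $h_1$ is within $C\eta$ of an affine function in $L^1(J)$. Here $J$ is an open interval around $t$ that does not depend on $h$ or $B$.

Cover $[\gamma,1-\gamma]$ by finitely many such intervals. On overlapping intervals, the affine approximants have coefficients within $C\eta$ of each other. A single affine $\ell$ therefore satisfies $\int_\gamma^{1-\gamma}|h_1-\ell|\le C\eta$. Its slope tends to one as $\eta\to0$, and composing with $\ell^{-1}$ finishes the proof. $\square$

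### C.2 From Volume to Probability

Let $q$ be the density of $As$ under $\mathsf U$. It is proportional to the $(\kappa-1)$-dimensional volume of the fiber $\{s\in\Delta_K:As=y\}$. Let $\bar y=A\mathbf 1/K$, so that $q(\bar y)>0$.

For $y\in(1-\tau)P+\tau\bar y$, the fiber over $y$ contains a translate of $\tau$ times the fiber over $\bar y$. Hence $q(y)\ge\tau^{\kappa-1}q(\bar y)$. The rest of $P$ has volume at most $M\tau$. Taking $\tau=\varepsilon/(2M)$ gives
$$D\subseteq P,\quad\operatorname{vol}(D)\ge\varepsilon\quad\Longrightarrow\quad\mathsf U(As\in D)\ge c\,\varepsilon^\kappa. \tag{6}$$

### C.3 Putting Together

Let $0<\varepsilon\le1$. All candidate domains $f^{-1}(B\Delta_V)$ lie in $[-R,R]^M$, where $R=\Lambda(\Lambda+1)$. By the Kolmogorov–Tikhomirov entropy bound [16, Theorem 2.7.1], $\mathcal F$ has an $\varepsilon$-net of size at most $\exp(C\varepsilon^{-1/\beta})$ in the uniform norm on $[-R,R]$. With a larger $C$, the same holds for the pairs $(f,B)$.

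For each net point $(f^0,B^0)$, define
$$\mathcal S=\{x\in[-R,R]^M:\operatorname{dist}_\infty(f^0(x),B^0\Delta_V)\le2\varepsilon\}.$$
If $(f,B)$ is within $\varepsilon$ of this net point and $Q=B\Delta_V$, then
$$f^{-1}(Q)\subseteq\mathcal S\subseteq f^{-1}\big(Q+[-4\varepsilon,4\varepsilon]^M\big).$$
Since $Q$ is a convex subset of $[0,1]^M$, we have $\operatorname{vol}(\mathcal S\setminus f^{-1}(Q))\le C\varepsilon$.

If $\operatorname{vol}(\mathcal X\setminus\mathcal S)\ge\varepsilon$, then (6) and the two assumptions show that a sample falls outside $\mathcal S$ with probability at least $c\varepsilon^\kappa$. The probability that some such $\mathcal S$ contains all samples is at most
$$\exp\big(C\varepsilon^{-1/\beta}-cN\varepsilon^\kappa\big).$$
This is at most $\delta$ when $\varepsilon$ is a sufficiently large constant multiple of the bracket in Theorem 5. If that choice exceeds one, the theorem is trivial, because $\operatorname{err}_\gamma\le M$.

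Outside this event, every minimizing domain $\widehat{\mathcal X}$ satisfies $\operatorname{vol}(\mathcal X\setminus\widehat{\mathcal X})\le C\varepsilon$. The true model is feasible, so $\operatorname{vol}(\widehat{\mathcal X})\le\operatorname{vol}(\mathcal X)$. Hence $\operatorname{vol}(\mathcal X\triangle\widehat{\mathcal X})\le2C\varepsilon$. Applying $g^{-1}$ multiplies volumes by at most $\Lambda^M$. Lemma 5 with $h=\widehat f\circ g$ completes the proof. $\square$

## Appendix D: Proof of Theorem 6

We use Assouad's method [17].

*The distortions.* Split $[1/2,1-\gamma]$ into $n$ intervals $[t_j,t_j+w]$ of length $w=(1/2-\gamma)/n$. Fix a nonzero smooth $\psi$ supported in $(0,1)$. For $\omega\in\{0,1\}^n$, put
$$f^\omega(t)=t+aw^\beta\sum_j\omega_j\,\psi\big((t-t_j)/w\big).$$
For a small $a>0$ independent of $n$, each $f^\omega$ belongs to $\mathcal F$ and maps each of the intervals onto itself. Let $g^\omega$ apply $(f^\omega)^{-1}$ to the first channel and the identity to the others. Write $\mathcal X_\omega=g^\omega(P)$, and let $q_\omega$ be the density of $g^\omega(As)$ under $\mathsf U$.

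*The latent laws.* Put $\bar q=\max_\omega q_\omega=\max\{q_{\mathbf 0},q_{\mathbf 1}\}$. The density $q$ from Appendix C.2 is bounded, positive on $\operatorname{int}P$, and continuous off $\partial P$. Also
$$\bar q(x)\le(1+Ca)\sup_{\|y-x\|_\infty\le Ca}q(y).$$
By dominated convergence, we can fix $a$ so that $p_0\int\bar q\le1$ for all $n$. Let $\nu$ be a probability density supported in $P\cap\{y_1<1/2\}$, and define
$$p_\omega=p_0\,\bar q\,\mathbb 1_{\mathcal X_\omega}+\Big(1-p_0\int_{\mathcal X_\omega}\bar q\Big)\nu.$$
This is the density of $g^\omega(As)$ when $s$ has density $(p_\omega/q_\omega)(g^\omega(As))\ge p_0$ with respect to $\mathsf U$. So both assumptions hold.

*The testing bound.* If $\omega$ and $\omega'$ differ only in position $j$, the total variation distance between $p_\omega$ and $p_{\omega'}$ is at most
$$\tau_j=\int_{(\mathcal X_{\mathbf 0}\triangle\mathcal X_{\mathbf 1})\cap\{t_j<x_1<t_j+w\}}\bar q.$$
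The distortions move points by at most $Cw^\beta$, so
$$\sum_j\tau_j\le2\,\mathsf U\big(\operatorname{dist}(As,\partial P)\le Cw^\beta\big)\le Cw^{\beta\kappa}.$$
For the last inequality, note that exactly $\kappa$ columns lie off each facet hyperplane, by (G3). If $As$ is within $Cw^\beta$ of that facet, the $\kappa$ corresponding weights are all $O(w^\beta)$. These weights have a bounded joint density under $\mathsf U$.

Draw $\omega$ uniformly. Any estimate of $\omega_j$ from $N$ samples errs with probability at least $(1-N\tau_j)/2$. Choose $n=\lceil C'N^{1/(1+\beta\kappa)}\rceil$ with $C'$ large. The Hamming error of every estimator $\widehat\omega$ then satisfies
$$\mathbb E\,d_H(\widehat\omega,\omega)\ge\tfrac12\big(n-CNw^{\beta\kappa}\big)\ge n/4. \tag{7}$$

*Reduction to testing.* Let $\|\cdot\|_1$ be the norm of $L^1[\gamma,1-\gamma]$, and put $e_\omega=\min_{b,d}\|b\widehat f_1+d-f^\omega\|_1$. Under model $\omega$, a change of variables gives $e_\omega\le\Lambda\operatorname{err}_\gamma(\widehat f)$.

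For two indices $\omega,\omega'$, let $b,b'$ be minimizing slopes. By symmetry assume $|b|\le|b'|$, and write $b=\theta b'$ with $|\theta|\le1$. Eliminating $\widehat f_1$ gives, for some constant $d$,
$$\|f^\omega-\theta f^{\omega'}-d\|_1\le e_\omega+e_{\omega'}.$$
Both $f^\omega$ and $f^{\omega'}$ are the identity on $[\gamma,1/2]$, so $|1-\theta|+|d|\le C(e_\omega+e_{\omega'})$. It follows that
$$c\,w^{\beta+1}d_H(\omega,\omega')\le\|f^\omega-f^{\omega'}\|_1\le C(e_\omega+e_{\omega'}).$$
Let $\widehat\omega$ minimize $e_{\omega'}$ over all $\omega'$. Then $e_\omega\ge c\,w^{\beta+1}d_H(\widehat\omega,\omega)$. By (7), some model has
$$\mathbb E\big[\operatorname{err}_\gamma(\widehat f)\big]\ge c\,w^{\beta+1}n\ge c\,N^{-\beta/(1+\beta\kappa)}.\qquad\square$$

## References

[1] B. Yang, X. Fu, N. D. Sidiropoulos, and K. Huang, "Learning nonlinear mixtures: Identifiability and algorithm," *IEEE Trans. Signal Process.*, vol. 68, 2020.

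[2] Q. Lyu and X. Fu, "Identifiability-guaranteed simplex-structured post-nonlinear mixture learning via autoencoder," arXiv:2106.09070, 2021.

[3] Q. Lyu and X. Fu, "Provable subspace identification under post-nonlinear mixtures," in *Proc. NeurIPS*, 2022.

[4] A. Taleb and C. Jutten, "Source separation in post-nonlinear mixtures," *IEEE Trans. Signal Process.*, vol. 47, 1999.

[5] M. Babaie-Zadeh, C. Jutten, and K. Nayebi, "A geometric approach for separating post non-linear mixtures," in *Proc. EUSIPCO*, 2002.

[6] F. J. Theis and P. Gruber, "On model identifiability in analytic postnonlinear ICA," *Neurocomputing*, vol. 64, 2005.

[7] F. J. Theis and S. Amari, "Postnonlinear overcomplete blind source separation using sparse sources," in *Proc. ICA*, 2004.

[8] F. John, "The Dirichlet problem for a hyperbolic equation," *Amer. J. Math.*, vol. 63, 1941.

[9] A. Nogueira and S. Troubetzkoy, "Chess billiards," arXiv:2007.14773, 2020.

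[10] J. Aczél, *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

[11] D. H. Hyers, "On the stability of the linear functional equation," *Proc. Natl. Acad. Sci. USA*, vol. 27, 1941.

[12] M. R. Herman, "Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations," *Publ. Math. IHÉS*, vol. 49, 1979.

[13] M. D. Craig, "Minimum-volume transforms for remotely sensed data," *IEEE Trans. Geosci. Remote Sens.*, vol. 32, 1994.

[14] W. Härdle, B. U. Park, and A. B. Tsybakov, "Estimation of non-sharp support boundaries," *J. Multivariate Anal.*, vol. 55, 1995.

[15] G. M. Ziegler, *Lectures on Polytopes*. Springer, 1995.

[16] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
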